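# A short convergence proof, with corrected constants, for communication-efficient federated learning

Claude

*Autonomous unpublished manuscript*

**Chen, Shlezinger, Poor, Eldar, and Cui stated an $\mathcal O(1/t)$ bound for federated learning (FL) with local stochastic gradient descent (SGD), dithered lattice quantization, and uniform device selection. Their losses are smooth and strongly convex, with stochastic gradients bounded in mean square. We give a short proof of this rate, for the same step sizes and every round, taking the gradient bound along the iterates and the aggregation to be unbiased. The proof consists of one variance computation, one convexity estimate, and an induction. In this setting the inequality as printed is false in general. One denominator needs a second factor of the strong convexity constant, and the device selection term needs an extra factor when the weights are very unequal or the quantizer is very coarse. We give counterexamples and prove the corrected inequality for all parameter values. The printed inequality follows verbatim when the strong convexity constant is at least one and, for example, all devices participate, or the weights are equal and at least a quarter participate. Our constant has no heterogeneity term and is linear, rather than quadratic, in the number of local steps.**

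federated learning | local SGD | quantization | convergence analysis

> **Significance.** Convergence proofs for FL usually track an auxiliary average of the local models and estimate each source of error separately. For smooth, strongly convex losses with bounded stochastic gradients, it is enough to bound the mean and the variance of one communication round. This shortens the analysis and shows how quantization and device selection interact.

In FL, devices train a shared model on their own data and send only model updates to a central controller (CC) (1). Chen et al. (2) reduce the cost of this exchange by selecting a few devices per round and quantizing their updates. Their Theorem 1 asserts that the error still decays as $1/t$.

A proof must control 1) the noise of the stochastic gradients, 2) the drift of the local models on heterogeneous data, 3) the quantization error, and 4) the random choice of devices. The standard approach, due to Stich (3) and extended to heterogeneous data by Li et al. (4), follows a virtual average of the local models through every local step. Ref. 4 uses a one-step inequality involving a heterogeneity parameter, a variance lemma, a divergence lemma, and two sampling lemmas. Shlezinger et al. (5) add lattice quantization to this scheme, and the constant in ref. 2 is assembled from the terms of refs. 4 and 5.

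Other analyses proceed round by round, but do not give this theorem. Ref. 6 assumes identically distributed data and starts its bound after an initial phase. Ref. 7 limits the product of the step size and the number of local steps, a restriction that the schedule of ref. 2 can violate. Ref. 8 weakens the noise assumption for nonconvex losses and bounds the gradient norm.

In this study, we treat sources 1, 3, and 4 in a single second-moment identity. Source 2 is handled by convexity on each device separately, without a virtual sequence, a heterogeneity parameter, or any step-size restriction.

The ingredients have precedents. Our estimate along a local trajectory adapts the cycle inequality for incremental subgradient methods of Nedić and Bertsekas (9). The closest FL argument we know is that of Rahimi and Kalogerias (10), who combine such an estimate with Jensen's inequality to obtain an $\mathcal O(1/\sqrt t)$ rate for convex losses without quantization. The final induction is standard for SGD (11), and starting it from the distance bound implied by bounded gradients follows ref. 12. Our contribution is to combine these into a short, complete proof for the scheme of ref. 2, and to correct its constants. We work from the statement in the main text of ref. 2 and have not consulted its supplementary appendix.

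## Communication-Efficient FL

**Basic Concepts of FL.** There are $U\ge2$ devices. Device $i$ holds a fraction $\alpha_i$ of the data, and $f_i$ is its average loss. The objective is

$$f(\boldsymbol b)=\sum_{i=1}^U\alpha_i f_i(\boldsymbol b),\tag{1}$$

with minimizer $\boldsymbol b^*$. The initial model $\boldsymbol b_0$ is fixed. In round $t=0,1,\dots$, each device starts from $\boldsymbol o_i^0=\boldsymbol b_t$ and computes

$$\boldsymbol o_i^k=\boldsymbol o_i^{k-1}-\lambda_t^k\boldsymbol g_i^k,\qquad k=1,\dots,\tau.\tag{2}$$

Here $\boldsymbol g_i^k$ is the gradient at $\boldsymbol o_i^{k-1}$ of the loss on one fresh, uniformly drawn local sample. Its conditional mean is therefore $\nabla f_i(\boldsymbol o_i^{k-1})$. We suppress $t$ in $\boldsymbol o_i^k$ and $\boldsymbol g_i^k$.

**Model Parameter Compression.** Fix a lattice $\mathcal L$ and a scale $\zeta>0$. An update $\boldsymbol v$ is divided by $\zeta\|\boldsymbol v\|$ and split into $M$ blocks. For each block $\boldsymbol u$, the device draws a dither $\boldsymbol z$ uniformly from the Voronoi cell of $\mathcal L$ and sends the lattice point nearest to $\boldsymbol u+\boldsymbol z$. The CC subtracts $\boldsymbol z$ and undoes the scaling, obtaining $Q(\boldsymbol v)$. The scale is conveyed exactly, and $Q(\boldsymbol 0)=\boldsymbol 0$.

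Modulo $\mathcal L$, the point $\boldsymbol u+\boldsymbol z$ is uniform on the cell, which is symmetric about the origin. The error in each block thus has mean zero and second moment $\bar\sigma_{\mathcal L}^2=\mathbb E\|\boldsymbol z\|^2$ (13). Consequently,

$$\mathbb E\,Q(\boldsymbol v)=\boldsymbol v,\qquad \mathbb E\|Q(\boldsymbol v)\|^2=(1+q)\|\boldsymbol v\|^2,\qquad q\triangleq M\zeta^2\bar\sigma_{\mathcal L}^2.\tag{3}$$

**Device Selection.** The CC receives updates from a set $\mathcal S_t$ of $R$ devices. The main text of ref. 2 displays the aggregation rule only for $R=U$. We use its unbiased extension, with the weights of ref. 4:

$$\boldsymbol b_{t+1}=\boldsymbol b_t+\frac UR\sum_{i\in\mathcal S_t}\alpha_i\,Q_i(\boldsymbol o_i^\tau-\boldsymbol b_t).\tag{4}$$

For equal weights, the increment is the plain average of the received updates. All samples, dithers, and selected sets are drawn independently.

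**Convergence Analysis.** The assumptions are those of ref. 2:

1) $\mathbb E\|\boldsymbol g_i^k\|^2\le\xi^2$ for all $t,i,k$.
2) Each $f_i$ is $\rho_s$-smooth and $\rho_c$-strongly convex.
3) Each $\mathcal S_t$ is uniform over the $R$-element sets of devices.

As in ref. 4, assumption 1 is imposed along the iterates. Imposed at every point of the space, it would contradict assumption 2 and leave nothing to prove (14).

Write

$$A=\sum_i\alpha_i^2,\qquad s=\frac{U-R}{R(U-1)},\qquad \psi=f(\boldsymbol b^*)-\sum_i\alpha_i\min f_i\ \ge0.$$

For the step sizes in Theorem 1 below, the inequality printed in ref. 2 is

$$\mathbb E f(\boldsymbol b_t)-f(\boldsymbol b^*)\le\frac{\rho_s}{2(t\tau+\gamma)}\max\left(\frac{\rho_c^2+\tau^2\varpi}{\tau\rho_c},\ \gamma\|\boldsymbol b_0-\boldsymbol b^*\|^2\right),\tag{5}$$

where

$$\varpi=(1+4q\tau^2)A\xi^2+6\rho_s\psi+8(\tau-1)^2\xi^2+4s\tau^2\xi^2.$$

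We prove the following bound.

**Theorem 1.** *Let $\gamma=\tau\max(1,4\rho_s/\rho_c)$ and $\lambda_t^k=\tau/(\rho_c(t\tau+k+\gamma))$. Define*

$$K=\frac UR(1+q)A,\qquad C=\begin{cases}K\xi^2,&\tau=1,\\ 2\tau(1+K)\xi^2,&\tau\ge2.\end{cases}$$

*Under assumptions 1 through 3, the iterates of Eqs. 2 and 4 satisfy, for every $t\ge0$,*

$$\mathbb E f(\boldsymbol b_t)-f(\boldsymbol b^*)\le\frac{\rho_s}{2(t\tau+\gamma)}\max\left(\frac{\tau C}{\rho_c^2},\ \gamma\|\boldsymbol b_0-\boldsymbol b^*\|^2\right).\tag{6}$$

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

*(a) For all parameter values, Eq. 5 holds once the denominator $\tau\rho_c$ is replaced by $\tau\rho_c^2$ and the last term of $\varpi$ is multiplied by $\beta=(1+q)(U-1)A/4$.*

*(b) The factor $\beta$ can be omitted in each of the following cases:*

- *$R=U$;*
- *the weights are equal and $q\le3$;*
- *$U/R$ and $(U-1)A$ are both at most $\max(4,2\tau)$.*

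*(c) Eq. 5 holds exactly as printed whenever $C\le\rho_c\varpi$. In particular, it does so in all cases of (b) when $\rho_c\ge1$.*

The proofs are in *Materials and Methods*, and *Results* shows that neither correction in (a) can be dropped in general. The network simulated in ref. 2, with $U=15$, $R=10$, and equal datasets, falls under the third case of (b).

The single constant $K$ accounts for gradient noise, quantization, and selection. With equal weights it is $(1+q)/R$, so quantization noise is averaged over the $R$ devices that transmit, rather than over all $U$. The corrections have precedents: a factor $1+q$ multiplies the selection term in ref. 6, and the corresponding term in ref. 4 is derived for equal weights.

*Remark on indexing.* We count the $k$th step from $\boldsymbol b_t$ as step $t\tau+k$. Read literally, equation 2 of ref. 2 uses $\lambda_{t+1}^k$ for this step. With that shifted schedule, Theorem 1 and Corollary 1 are unchanged for $\tau\ge2$. For $\tau=1$, they hold with $C$ and $\varpi$ multiplied by $20/19$, and some such loss is unavoidable. Both claims are proved below.

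**Extensions.** The proof applies to any unbiased quantizer with $\mathbb E\|Q(\boldsymbol v)\|^2\le(1+q)\|\boldsymbol v\|^2$. For $\tau\ge2$, smoothness is needed only to pass from distance to loss, and only $f$ need be strongly convex, provided each $f_i$ is convex. Like the theorem of ref. 2, ours does not cover selection probabilities that depend on the gradients.

## Results

The following exactly solvable problem shows why the corrections are needed. It plays no part in the proof of Theorem 1.

Take $\tau=1$ and a scalar model with sample loss $\rho(b-y)^2/2$. On every device, half the samples have $y=a$ and half have $y=-a$. Then $\rho_s=\rho_c=\rho$, $\gamma=4$, $b^*=0$, and $\psi=0$. Any $q>0$ can be obtained by scaling the lattice.

Put $D_t=\mathbb E b_t^2$, $x=\rho\lambda_t^1=1/(t+5)$, and $\theta=U(R-1)/(R(U-1))$. The identity in Eq. 10 below gives

$$D_{t+1}=\big(1-2x+\theta(1-A)x^2\big)D_t+Kx^2(a^2+D_t).\tag{7}$$

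In each round, $a^2+D_t$ grows by a factor of at most $1+(K+1)x^2$. Hence $D^*=\sup_tD_t$ is finite, and assumption 1 holds with $\xi^2=\rho^2(a^2+D^*)$. Eq. 5 now reads

$$(t+4)D_t\le\max(\rho+\varpi/\rho,\ 4D_0).\tag{8}$$

**The Power of $\rho_c$.** Let $a=1$ and $b_0=0$. Then $D_1=K/25$ for every $\rho$, whereas $\varpi$ is proportional to $\rho^2$. Eq. 8 therefore fails for small $\rho$, whatever the values of $U$, $R$, and $q$.

**The Selection Term.** Let $\rho=a=1$, $b_0=0$, and $R=1$, so that $\theta=0$ and $s=1$. Consider either equal weights with $U=50$ and $q=49$, or $U=200$ with $\alpha_1=1/2$ and $q\le1$. In both cases, $K\ge50$ and $\varpi\le9(1+D^*)$.

By Eq. 7, $D_1\ge2$, and $D_{t+1}>D_t$ for $t\le20$. Since $D_t\to0$ by Theorem 1, the supremum $D^*\ge2$ is attained at some $t\ge21$. At that round, Eq. 8 would give $25D^*\le10+9D^*$, which is false. As $\rho_c=1$ here, this failure is independent of the first one.

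**The Shifted Schedule.** Let $x=1/(t+6)$, with equal weights, $\rho=1$, $R=U=a=200$, and $D_0=50$. Eq. 7 becomes

$$D_{t+1}=(1-x)^2D_t+200x^2+qx^2(200+D_t/200).$$

For $q\le1$, induction gives $D^*=50$. As $q\to0$, we have $5D_1\to7250/36>201.38$, while the right side of Eq. 8 tends to $201.25$. Thus Eq. 8 fails at $t=1$ for small $q$.

## Materials and Methods

Let $D_t=\mathbb E\|\boldsymbol b_t-\boldsymbol b^*\|^2$. Fix a round $t$, and write $\lambda_k=\lambda_t^k$, $\Lambda_k=\lambda_1+\dots+\lambda_k$, $\Lambda_0=0$, and $\Lambda=\Lambda_\tau$. Assumption 1, with the inequalities of Jensen and Minkowski, gives

$$\mathbb E\|\nabla f_i(\boldsymbol b_t)\|^2\le\xi^2,\qquad \mathbb E\|\boldsymbol o_i^k-\boldsymbol b_t\|^2\le\Lambda_k^2\xi^2.\tag{9}$$

**Variance of a Round.** Let $\mathbb E_t$ denote expectation given $\boldsymbol b_t$, and set

$$\boldsymbol X_i=\tfrac UR\alpha_i\mathbf 1_{\{i\in\mathcal S_t\}}Q_i(\boldsymbol o_i^\tau-\boldsymbol b_t),\qquad \boldsymbol m_i=\mathbb E_t\boldsymbol X_i=\alpha_i\mathbb E_t(\boldsymbol o_i^\tau-\boldsymbol b_t),\qquad \boldsymbol m=\sum_i\boldsymbol m_i.$$

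Given $\boldsymbol b_t$, the quantized updates are independent of one another and of $\mathcal S_t$. Two distinct devices are both selected with probability $R(R-1)/(U(U-1))$. So, for $i\ne j$,

$$\mathbb E_t\langle\boldsymbol X_i,\boldsymbol X_j\rangle=\theta\langle\boldsymbol m_i,\boldsymbol m_j\rangle,\qquad \theta=\frac{U(R-1)}{R(U-1)}\in[0,1].$$

Using Eq. 3 for the diagonal terms, we obtain

$$\mathbb E_t\Big\|\sum_i\boldsymbol X_i\Big\|^2=\frac UR(1+q)\sum_i\alpha_i^2\,\mathbb E_t\|\boldsymbol o_i^\tau-\boldsymbol b_t\|^2+\theta\Big(\|\boldsymbol m\|^2-\sum_i\|\boldsymbol m_i\|^2\Big).\tag{10}$$

The last term is at most $\|\boldsymbol m\|^2$, so the first term bounds the conditional variance of $\boldsymbol b_{t+1}=\boldsymbol b_t+\sum_i\boldsymbol X_i$. With Eq. 9, this yields

$$D_{t+1}\le\mathbb E\|\boldsymbol b_t+\boldsymbol m-\boldsymbol b^*\|^2+K\Lambda^2\xi^2.\tag{11}$$

**Mean of a Round.** Convexity of $f_i$, applied first at $\boldsymbol o=\boldsymbol o_i^{k-1}$ and then at $\boldsymbol b_t$, gives

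$$\langle\nabla f_i(\boldsymbol o),\boldsymbol o-\boldsymbol b^*\rangle\ge f_i(\boldsymbol o)-f_i(\boldsymbol b^*)\ge f_i(\boldsymbol b_t)-f_i(\boldsymbol b^*)+\langle\nabla f_i(\boldsymbol b_t),\boldsymbol o-\boldsymbol b_t\rangle.$$

By Eq. 9 and the Cauchy–Schwarz inequality, the last inner product has expectation at least $-\Lambda_{k-1}\xi^2$. Expanding the square in Eq. 2 therefore gives

$$\mathbb E\|\boldsymbol o_i^k-\boldsymbol b^*\|^2\le\mathbb E\|\boldsymbol o_i^{k-1}-\boldsymbol b^*\|^2-2\lambda_k\mathbb E[f_i(\boldsymbol b_t)-f_i(\boldsymbol b^*)]+(2\lambda_k\Lambda_{k-1}+\lambda_k^2)\xi^2.$$

The coefficient of $\xi^2$ is $\Lambda_k^2-\Lambda_{k-1}^2$, which telescopes. Sum over $k$ and average over $i$ with weights $\alpha_i$. Since $\boldsymbol b_t+\boldsymbol m=\sum_i\alpha_i\mathbb E_t\boldsymbol o_i^\tau$, Jensen's inequality gives

$$\mathbb E\|\boldsymbol b_t+\boldsymbol m-\boldsymbol b^*\|^2\le D_t-2\Lambda\,\mathbb E[f(\boldsymbol b_t)-f(\boldsymbol b^*)]+\Lambda^2\xi^2\le(1-\rho_c\Lambda)D_t+\Lambda^2\xi^2,\tag{12}$$

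where the last step is the strong convexity of $f$.

**Proof of Theorem 1.** Put

$$n=t+\gamma/\tau,\qquad \nu=\max\big(C/\rho_c^2,\ \gamma D_0/\tau\big).$$

Then $n\ge4\rho_s/\rho_c\ge4$ and $\rho_c\lambda_k=1/(n+k/\tau)$. Smoothness gives $\mathbb Ef(\boldsymbol b_t)-f(\boldsymbol b^*)\le\rho_sD_t/2$, so it suffices to prove $D_t\le\nu/n$. This holds at $t=0$. We assume it at $t$ and show that $D_{t+1}\le\nu/(n+1)$.

*Case $\tau\ge2$.* Here $(1+K)\xi^2/\rho_c^2\le\nu/(2\tau)$. If $n+1\le2\tau$, strong convexity and Eq. 9 for the next round already give

$$D_{t+1}\le\frac{\mathbb E\|\nabla f(\boldsymbol b_{t+1})\|^2}{\rho_c^2}\le\frac{\xi^2}{\rho_c^2}\le\frac{\nu}{n+1}.$$

Otherwise $n>\tau$, and $h=\rho_c\Lambda$ satisfies $2/(n+1)\le h\le\tau/n<1$. Eqs. 11 and 12 then give

$$D_{t+1}\le(1-h)\frac\nu n+\frac{h^2\nu}{2\tau}\le\Big(1-\frac h2\Big)\frac\nu n\le\frac\nu{n+1}.\tag{13}$$

*Case $\tau=1$.* Now $\boldsymbol m=-\lambda_1\nabla f(\boldsymbol b_t)$ and $\lambda_1\le1/\rho_s$, so we can use the usual contraction of a gradient step. Indeed, a differentiable function $\phi$ satisfying

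$$0\le\phi(\boldsymbol v)-\phi(\boldsymbol u)-\langle\nabla\phi(\boldsymbol u),\boldsymbol v-\boldsymbol u\rangle\le\tfrac\ell2\|\boldsymbol v-\boldsymbol u\|^2\quad\text{for all }\boldsymbol u,\boldsymbol v$$

has an $\ell$-Lipschitz gradient (ref. 15, theorem 2.1.5). Apply this to $\phi=\frac12\|\cdot\|^2-\lambda_1f$ with $\ell=1-\rho_c\lambda_1=n/(n+1)$. It gives $\|\boldsymbol b_t+\boldsymbol m-\boldsymbol b^*\|\le\ell\|\boldsymbol b_t-\boldsymbol b^*\|$. By Eq. 11,

$$D_{t+1}\le\frac{n^2D_t+C/\rho_c^2}{(n+1)^2}\le\frac{n\nu+\nu}{(n+1)^2}=\frac\nu{n+1}.\qquad\blacksquare$$

**Proof of Corollary 1.** Let $c=\max(4,2\tau)$, and let $\varpi_\eta$ be $\varpi$ with its last term multiplied by $\eta\ge0$. We claim that

$$K\le A+c(qA+\eta s)\quad\Longrightarrow\quad C\le\varpi_\eta.$$

For $\tau=1$ this is immediate. For $\tau\ge2$ it follows from $c=2\tau$ and $2\tau(1+A)\le4\tau\le8(\tau-1)^2$.

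Since $U/R=1+(U-1)s$, we have

$$K=A+qA+4\beta s=A+\tfrac UR\,qA+(U-1)A\,s.$$

The first expression gives $C\le\varpi_\beta$, so Eq. 6 implies (a). It also gives $C\le\varpi$ in the first two cases of (b), where $s=0$ or $\beta\le1$. The second expression gives $C\le\varpi$ in the third case. Finally, $C\le\rho_c\varpi$ implies $\tau C/\rho_c^2\le\tau\varpi/\rho_c$, which proves (c). $\blacksquare$

**Proof of the Remark on Indexing.** Eqs. 9 through 12 hold for any positive deterministic step sizes, so only the induction changes.

For $\tau\ge2$, the case $n+1\le2\tau$ is as before. Otherwise $2/(n+2)\le h\le\tau/(n+1)<1$, and the first bound in Eq. 13 is at most

$$\frac\nu n\Big(1-\frac{h(n+2)}{2(n+1)}\Big)\le\frac\nu{n+1}.$$

For $\tau=1$, define $\nu$ with $20C/19$ in place of $C$. Since $n\ge4$, we have $C/\rho_c^2\le\nu\big(1-\frac1{n(n+1)}\big)$. Hence

$$D_{t+1}\le\frac{(n+1)^2\nu/n+C/\rho_c^2}{(n+2)^2}\le\frac\nu{n+1}.\qquad\blacksquare$$
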